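# A Sharp Limit on Neuronal Synergy between Conventional and Radial Quadratic Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao *et al.* gave a function that a small one-hidden-layer network of conventional and radial quadratic neurons approximates, while either type alone leaves a constant error even at exponential width. We determine how large this error can be. An input distribution has *skew at most* $\kappa$ if it lies between $\nu$ and $\kappa\nu$ for a rotation-invariant measure $\nu$. For every target, the fractions of its second moment explained by the two types separately add up to at least $2/(1+\kappa)$ times the fraction explained jointly, minus $\epsilon$, once the conventional network is widened by a factor $O(\kappa/\epsilon^2)$. The constant is sharp. For large dimension $d$ and every $\kappa\le e^{d/32}$, we construct a perturbed Gaussian and a two-neuron target of which no radial network, and no one-hidden-layer conventional network of width $2^d$, explains more than $(1+o(1))/(1+\kappa)$. Weights and activations are unrestricted apart from square integrability. The same sharp constant governs the ratio of mean squared scores on anomalous and normal data. Finally, for any fixed number of quadratic neuron types whose power terms read different feature blocks, every monotone ablation table running from 0 to 1 is approximately realized by one-hidden-layer networks on some task.

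**Impact Statement.** A network with two neuron types may merely add up what each type does alone, or it may do something that neither can begin to do. For conventional and radial neurons acting in parallel, the symmetry of the data limits the second effect, and we compute the limit exactly. The results concern what networks can represent, measured by second moments.

## I. Introduction

Heterogeneous networks combine different kinds of neurons in one model. Liao *et al.* [1] build autoencoders from conventional and quadratic neurons and apply them to anomaly detection. They motivate the design by neuronal synergy and support it with a separation theorem. In that theorem the quadratic neurons are radial, and the input measure is the rotation-invariant measure of Eldan and Shamir [3]. A ridge function plus a radial function is approximated by $O(d^{3.75})$ mixed neurons, whereas homogeneous one-hidden-layer networks of width $e^{cd}$ have errors at least $\epsilon_1$ and $\epsilon_2$.

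The unspecified constants $\epsilon_1,\epsilon_2$ decide what this theorem means. If both relative errors are $1/2$, each type may simply be doing its own half of the work. If both are close to $1$, two individually useless types solve the task together, which is synergy in the strongest sense. We ask which of these can occur. Our contributions are as follows.

1. We prove a sharp law for conventional and radial neurons. Under a rotation-invariant measure, the two relative errors cannot both exceed $1/2$ by a constant. Under skew $\kappa$, the exact threshold is $\kappa/(1+\kappa)$, and a two-neuron target attains it asymptotically (Theorem 1).
2. We prove an $L^1$ estimate for sums of ridge functions with arbitrary weights. It shows that a one-hidden-layer conventional network of width $2^d$ cannot concentrate its energy on alternate thin shells in the bulk of a Gaussian (Theorem 2).
3. We prove the same law for mean squared anomaly scores. We construct anomalies that one-hidden-layer homogeneous autoencoders of width $2^d$ do not notice in their mean reconstruction error (Theorem 3).
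4. For several block-restricted types of standard quadratic neurons in one hidden layer, we show that monotonicity is essentially the only constraint on an ablation table (Theorem 4).

## II. Related Works

**Lower bounds for shallow networks.** The separation in [1] builds on [3], [4]. Daniely [5] treats products of spheres with bounded weights, and Venturi *et al.* [6] treat heavy-tailed product measures with unrestricted weights. Bortolotto *et al.* [7] obtain a Gaussian separation under a bound on the neuron norms. Zhu and Ren [8] allow arbitrary square-integrable ridge functions on a cube. They also report that a 2026 research note, which we have not consulted, removes the norm bound of [7] for radial targets.

These results bound the $L^2$ error of a network $g$, or its correlation with a target. For our sharp example we must control the integral of $g^2$ against an oscillating function, relative to the $L^1$ norm of $g^2$. Our proof compares the trace, rank and Hilbert–Schmidt norm of a kernel. Zhu and Ren make the same comparison for a different matrix. Measuring complexity by the span of translates is a form of the partial derivative method [9].

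**Synergy in regression.** Two correlated predictors can explain more together than the sum of what they explain separately [10]. Stone [11] controls this effect in additive models through density bounds, and Das and Kempe [12] control it through eigenvalues. These results do not apply directly, because a conventional network and a radial network can be arbitrarily close to each other, even under the Gaussian. We remove this overlap by averaging over rotations. We then use Maurey's sampling argument [13] and Wielandt's inequality [14].

**Secret sharing.** Theorem 4 uses the additive scheme of Ito, Saito and Nishizeki [15], taken over the integers. Farràs *et al.* [16] showed that arbitrary monotone profiles of partial information can be realized by secret sharing. In our setting every network sees the whole input, so the shares have to be hidden by the neuron type.

**Anomaly detection.** Squared network outputs are used as scores in DeepSVDD [17] and in autoencoders. Bouman and Heskes [18] show that autoencoders can reconstruct anomalies well. Theorem 3 gives one pair of distributions on which all homogeneous models in a large class have nearly equal mean scores.

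To our knowledge, the optimal error constants for the separation in [1] have not been determined before.

## III. Limit of Heterogeneous Networks

**Quadratic neuron [2].** The standard quadratic neuron is
$$
\sigma\big((x^\top w^r+b^r)(x^\top w^g+b^g)+(x\odot x)^\top w^b+c\big). \tag{1}
$$
It includes the conventional neuron, so the theorem of [1] is stated for the radial case $\sigma(\alpha\,x^\top x+c)$. We do likewise, and return to (1) in Section V.

**Preliminaries and assumptions.**

i) Every neuron may have its own Borel activation, which absorbs its bias and output weight. Thus a conventional neuron is $\sigma(w^\top x)$ and a radial neuron is $\sigma(\|x\|^2)$. Each neuron is assumed square integrable under the input distribution.

ii) Unless stated otherwise, a network has one hidden layer and is a sum of neurons. A radial network of any width is equivalent to a single radial neuron.

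iii) A probability measure $\mu$ has *skew at most* $\kappa\ge1$ if $\nu\le\mu\le\kappa\nu$ for some $O(d)$-invariant measure $\nu$. We put
$$
\rho=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\qquad 1-\rho=\frac2{1+\kappa}.
$$

iv) For a nonzero target $y\in L^2(\mu)$, the fraction explained by a class $\mathcal F$ closed under scalar multiples is
$$
R(\mathcal F)=1-\inf_{f\in\mathcal F}\frac{\|y-f\|_\mu^2}{\|y\|_\mu^2}
=\sup_{0\ne f\in\mathcal F}\frac{\langle y,f\rangle_\mu^2}{\|y\|_\mu^2\|f\|_\mu^2}.
$$
We write $R_C(N)$ for at most $N$ conventional neurons, $R_Q$ for radial networks, and $R_H(N)$ for sums of the two.

v) The standard Gaussian measure is $\gamma$. The letter $C$ denotes absolute constants that may change between occurrences.

vi) In dimension $n$, let $\chi$ be the convolution of $\mathbf 1_{[-n,3n]}$ with $n$ copies of the uniform density on $[-1,1]$. Then $0\le\chi\le1$, and $\chi=1$ on $[0,2n]$. As a function on $\mathbb R^n$, $\chi$ means $\chi(\|x\|^2)$. The Chernoff bound gives
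$$
\gamma(\chi\ne1)\le(2/e)^{n/2}\le e^{-n/8}. \tag{2}
$$

**Theorem 1 (Main).**

1. *For every $\mu$ of skew at most $\kappa$, every target, and all integers $N,M\ge1$,*
$$
R_C\big((M+1)N\big)+R_Q\ \ge\ \frac{2}{1+\kappa}\,R_H(N)-\sqrt{\frac{\kappa}{M}}. \tag{3}
$$
2. *There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$ and $1\le\kappa\le e^{d/32}$. There are a distribution $\mu$ on $\mathbb R^d$ with $(1-\rho)\gamma\le\mu\le(1+\rho)\gamma$, hence of skew at most $\kappa$, and a bounded target with*
$$
R_H(1)=1,\qquad \max\{R_C(2^d),R_Q\}\le\frac{1+10e^{-d/32}}{1+\kappa}. \tag{4}
$$

**The sketch of proof.** For part 1, we subtract from a heterogeneous network the average of $M$ rotated copies. The radial neurons cancel exactly, and what remains is nearly orthogonal to every radial function under $\nu$. For part 2, we tilt the Gaussian so that one conventional neuron and one radial neuron usually agree. The target is their difference. Table I summarizes the outcome.

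**Table I.** The largest relative error that can be forced on both homogeneous classes by a polynomial-width heterogeneous target, as $d\to\infty$.

| Input distribution | Relative squared error |
|---|---|
| Rotation invariant, as in [1] | $1/2$ |
| Skew at most $\kappa$, fixed | $\kappa/(1+\kappa)$ |
| Unrestricted | $1-e^{-\Omega(d)}$ is attained |

**Remark 1.** Part 1 needs only that the heterogeneous network as a whole be square integrable. Its proof rotates and adds copies of the conventional branch. It therefore holds equally when that branch has a prescribed activation and any fixed depth, with a linear output. The lower bound against conventional networks in part 2 is specific to one hidden layer.

The core of part 2 is the following estimate.

**Theorem 2.** *There is an absolute constant $\lambda>0$ such that the following holds for $n\ge12$. Let $G:\mathbb R^n\to\mathbb R$ be a sum of at most $16^n$ functions in $L^1(\gamma)$, each depending on at most $n/12$ linear forms. Let $\beta$ be a bounded, $2\pi$-periodic Borel function with mean $\bar\beta$. Then*
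$$
\left|\int G\,\chi\,\big(\beta(\lambda\|x\|^2)-\bar\beta\big)\,d\gamma\right|
\le e^{-n}\|\beta\|_\infty\int|G|\,d\gamma. \tag{5}
$$

The right side involves only the norm of the whole sum $G$. Cancellation between very large neurons is therefore allowed.

**The key idea of proving Theorem 2.** After multiplication by a Gaussian window, $e^{i\omega\|x\|^2}$ has a Fourier transform of height at most $C^n|\omega|^{-n/2}$. It suffices to show that the windowed transform of $G$ has a small integral over a large ball. Lemma 1 derives such a bound from the dimension of a space of translates.

**Lemma 1.** *Let $F$ be a complex polynomial on $\mathbb R^n$ whose translates span a space of dimension at most $D$. Put $\psi(\xi)=e^{-\|\xi\|^2/4}F(\xi)$. For every ball $\mathbb B$,*
$$
\int_{\mathbb B}|\psi|\le D\,(8\pi)^{n/2}\sup_{\mathbb B}|\psi|.
$$

*Proof.* Choose a measurable function $\varepsilon$ of modulus one with $\varepsilon\psi=|\psi|$. On $\mathbb B\times\mathbb B$, define
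$$
K(\xi,\eta)=\varepsilon(\xi)\,F\!\left(\tfrac{\xi+\eta}2\right)e^{-(\|\xi\|^2+\|\eta\|^2)/8}
=\varepsilon(\xi)\,\psi\!\left(\tfrac{\xi+\eta}2\right)e^{-\|\xi-\eta\|^2/16}.
$$
The first expression is a sum of at most $D$ products of a bounded function of $\xi$ and a bounded function of $\eta$. The integral operator on $L^2(\mathbb B)$ thus has rank at most $D$, and its trace is $\int_{\mathbb B}K(\xi,\xi)\,d\xi=\int_{\mathbb B}|\psi|$.

In the second expression, change variables to $(\xi+\eta)/2\in\mathbb B$ and $\xi-\eta$. The Jacobian has modulus one, so $\|K\|_{\rm HS}^2\le(8\pi)^{n/2}\int_{\mathbb B}|\psi|^2$. The inequality $|\operatorname{tr}K|^2\le\operatorname{rank}(K)\|K\|_{\rm HS}^2$ gives
$$
\Big(\int_{\mathbb B}|\psi|\Big)^2\le D(8\pi)^{n/2}\,\sup_{\mathbb B}|\psi|\int_{\mathbb B}|\psi|. \qquad\square
$$

Write $\langle\omega\rangle=\sqrt{1+\omega^2}$.

**Lemma 2.** *For $G$ as in Theorem 2 and every $\omega\in\mathbb R$,*
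$$
\left|\int G(x)\,e^{-(3/2-i\omega)\|x\|^2}d\gamma\right|\le C^n\langle\omega\rangle^{-n/4}\int|G|\,d\gamma.
$$

*Proof.* Normalize so that $\int|G|e^{-\|x\|^2/2}dx=1$, and put $T=\langle\omega\rangle$. We must show that
$$
I=\int G(x)\,e^{-\|x\|^2}e^{-(1-i\omega)\|x\|^2}dx
$$
satisfies $|I|\le C^nT^{-n/4}$. For $\zeta\in\mathbb C^n$, define the entire functions
$$
\psi(\zeta)=\int G(x)\,e^{-\|x\|^2+i\zeta^\top x}dx,\qquad F(\zeta)=e^{\zeta^\top\zeta/4}\psi(\zeta).
$$
The normalization gives $|\psi(\zeta)|\le e^{\|\operatorname{Im}\zeta\|^2/2}$. Hence $|\psi|\le1$ on $\mathbb R^n$, and $|F(\zeta)|\le e^{\|\zeta\|^2/4}$ on $\mathbb C^n$.

*Step 1: low rank.* Let $r=\lfloor n/12\rfloor$. Each summand of $G$ depends only on the orthogonal projection of $x$ onto some $r$-dimensional subspace $E$. Integration over $E^\perp$ produces a Gaussian factor that cancels the $E^\perp$ part of $e^{\zeta^\top\zeta/4}$. Therefore $F$ is also a sum of at most $16^n$ entire functions of $r$ linear forms each.

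Let $\mathbb B$ be the centered ball of radius $B$, where $B^2=8nT^3$. Let $F_m$ be the Taylor polynomial of $F$ of degree $m=\lceil2B^2\rceil$. Its translates lie in a sum of at most $16^n$ spaces, each consisting of the polynomials of degree at most $m$ in $r$ linear forms. Since $m+r\le18nT^3$ and $n/24\le r\le n/12$, they span a space of dimension at most
$$
D=16^n\binom{m+r}{r}\le16^n(432\,e\,T^3)^{n/12}\le C^nT^{n/4}.
$$

*Step 2: truncation.* For $\xi\in\mathbb B$, the function $z\mapsto F(z\xi)$ is bounded by $e^{B^2}$ on $|z|=2$. Cauchy's estimates give $|F(\xi)-F_m(\xi)|\le e^{B^2}2^{-m}\le1$. So $\psi_m=e^{-\|\xi\|^2/4}F_m$ satisfies $|\psi-\psi_m|\le e^{-\|\xi\|^2/4}$ and $|\psi_m|\le2$ on $\mathbb B$. Lemma 1 yields
$$
\int_{\mathbb B}|\psi|\le2D(8\pi)^{n/2}+(4\pi)^{n/2}\le C^nT^{n/4}. \tag{6}
$$

*Step 3: Fourier inversion.* For $z=1-i\omega$ we have $|z|=T$, $\operatorname{Re}(1/z)=T^{-2}$, and
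$$
e^{-z\|x\|^2}=(4\pi z)^{-n/2}\int e^{-\|\xi\|^2/(4z)}e^{i\xi^\top x}d\xi.
$$
By Fubini's theorem,
$$
|I|\le(4\pi T)^{-n/2}\int|\psi(\xi)|\,e^{-\|\xi\|^2/(4T^2)}d\xi.
$$
The integral over $\mathbb B$ is bounded by (6). Since $|\psi|\le1$, the integral outside $\mathbb B$ is at most
$$
e^{-B^2/(8T^2)}(8\pi T^2)^{n/2}=(8\pi)^{n/2}(Te^{-T})^n\le C^n.
$$
Thus $|I|\le C^nT^{-n/4}$. $\square$

*Proof of **Theorem 2**.* With $z=3/2-i\tau$, the definition of $\chi$ gives
$$
L(\tau):=\int\chi(s)e^{zs}ds=\frac{e^{3nz}-e^{-nz}}{z}\Big(\frac{\sinh z}{z}\Big)^n,
\qquad |L(\tau)|\le C^n\langle\tau\rangle^{-n}.
$$
By Fourier inversion,
$$
\chi(s)e^{i\omega s}=\frac1{2\pi}\int L(\tau)\,e^{-(3/2-i(\omega+\tau))s}d\tau.
$$
Substitute $s=\|x\|^2$, apply Lemma 2, and use $\langle\omega\rangle\le\sqrt2\,\langle\tau\rangle\langle\omega+\tau\rangle$. Since $\int\langle\tau\rangle^{-3n/4}d\tau\le\pi$, there is an absolute constant $C_1$ such that, for $\omega\neq0$,
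$$
\left|\int G\chi\,e^{i\omega\|x\|^2}d\gamma\right|\le C_1^n|\omega|^{-n/4}\int|G|\,d\gamma.
$$

Set $\lambda=(10C_1)^4$. Push the signed measure $G\chi\,d\gamma$ forward to the circle by $x\mapsto\lambda\|x\|^2 \bmod 2\pi$. Its Fourier coefficients $c_j$ satisfy
$$
\sum_{j\ne0}|c_j|\le10^{-n}\sum_{j\ne0}|j|^{-3}\int|G|\,d\gamma\le e^{-n}\int|G|\,d\gamma.
$$
It therefore has a density, with respect to normalized arc length, that lies within $e^{-n}\int|G|\,d\gamma$ of the constant $c_0=\int G\chi\,d\gamma$. Integrating $\beta$ against this density proves (5). $\square$

The next lemma supplies the opposite direction.

**Lemma 3.** *Let $\mu$ have skew at most $\kappa$, and let $f$ be a heterogeneous network with $N$ conventional neurons. Then $f=u+\bar f$, where $\bar f$ is radial and*
$$
\|u\|_\mu^2+\|\bar f\|_\mu^2\le\frac{1+\kappa}2\|f\|_\mu^2. \tag{7}
$$
*Moreover, there is a random conventional network $u_M$ with $(M+1)N$ neurons such that*
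$$
\mathbb E\,u_M=u\quad\mu\text{-a.e.},\qquad \mathbb E\|u_M-u\|_\mu^2\le\frac\kappa M\|u\|_\mu^2. \tag{8}
$$

*Proof.* Let $Pf(x)=\mathbb E f(Ux)$, with $U$ uniform on $O(d)$. This is the orthogonal projection of $L^2(\nu)$ onto the radial functions. Put $\bar f=Pf$ and $u=f-Pf$.

If either part vanishes, (7) is immediate. Otherwise rescale them to unit vectors $p,q$ in $L^2(\mu)$, with signs chosen so that $c=\langle p,q\rangle_\mu\ge0$. They remain orthogonal under $\nu$, so
$$
2+2c=\|p+q\|_\mu^2\le\kappa\|p+q\|_\nu^2=\kappa\|p-q\|_\nu^2\le\kappa(2-2c).
$$
Thus $c\le\rho$, which is Wielandt's inequality. It follows that $\|f\|_\mu^2\ge(1-\rho)(\|u\|_\mu^2+\|\bar f\|_\mu^2)$, proving (7).

Take independent uniform $U_1,\dots,U_M$ and set
$$
u_M=f-\frac1M\sum_j f\circ U_j=u-\frac1M\sum_j u\circ U_j.
$$
The radial neurons cancel in the first expression, leaving $(M+1)N$ conventional neurons. For almost every $x$, the variables $u(U_jx)$ are independent, with mean zero and variance $P(u^2)(x)$. Finally,
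$$
\int P(u^2)\,d\mu\le\kappa\int P(u^2)\,d\nu=\kappa\|u\|_\nu^2\le\kappa\|u\|_\mu^2.
$$
This proves (8). $\square$

*Proof of **Theorem 1**.* (i) *The limit.* Normalize $\|y\|_\mu=1$. We may assume $\eta=\sqrt{\kappa/M}<1$, since otherwise (3) is trivial. Decompose a heterogeneous network $f$ by Lemma 3, and fix a realization with $\|u_M-u\|_\mu\le\eta\|u\|_\mu$.

If $u\ne0$, the orthogonal projections onto the lines through $u$ and $u_M$ differ in norm by the sine of their angle, which is at most $\eta$. Hence, in all cases,
$$
\langle y,u\rangle_\mu^2\le\big(R_C((M+1)N)+\eta\big)\|u\|_\mu^2,
\qquad \langle y,\bar f\rangle_\mu^2\le R_Q\|\bar f\|_\mu^2.
$$
The Cauchy–Schwarz inequality and (7) give
$$
\langle y,f\rangle_\mu^2\le\big(R_C((M+1)N)+R_Q+\eta\big)\frac{1+\kappa}2\|f\|_\mu^2.
$$
Taking the supremum over $f$ proves (3).

(ii) *The construction.* With $\lambda$ from Theorem 2 and $n=d\ge48$, let
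$$
a(x)=\operatorname{sgn}x_1,\qquad b(x)=\operatorname{sgn}\sin(\lambda\|x\|^2),
$$
$$
d\mu=(1+\rho\,ab\chi)\,d\gamma,\qquad y=a-b. \tag{9}
$$
Since $ab\chi$ is odd, $\mu$ is a probability measure. Clearly $R_H(1)=1$. Since $a$ and $b$ are orthonormal under $\gamma$, we have $\|y\|_\mu^2\ge2(1-\rho)$.

Put $\delta=e^{-d/16}$, so that $\|1-\chi\|_\gamma\le\delta$ by (2). Almost everywhere $y\,ab=-y$, and therefore
$$
y\,d\mu=y\,\big[(1-\rho)+\rho(1-\chi)\big]d\gamma.
$$
For every $f\in L^2(\gamma)$, this implies
$$
|\langle y,f\rangle_\mu|\le(1-\rho)\big(|\langle a,f\rangle_\gamma|+|\langle b,f\rangle_\gamma|\big)+2\delta\|f\|_\gamma. \tag{10}
$$

Suppose first that $f$ is radial, or merely even. Then $\langle a,f\rangle_\gamma=0$ and $\|f\|_\mu=\|f\|_\gamma$.

Suppose instead that $f$ is conventional, of width at most $2^d$. Theorem 2 with $G=f$ gives
$$
|\langle b,f\rangle_\gamma|\le(e^{-d}+\delta)\|f\|_\gamma\le2\delta\|f\|_\gamma.
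$$
The function $G=af^2$ is a sum of at most $4^d$ integrable functions of three linear forms each. Applying Theorem 2 again gives
$$
\|f\|_\mu^2=\|f\|_\gamma^2+\rho\int af^2\,b\chi\,d\gamma\ge(1-\delta)\|f\|_\gamma^2. \tag{11}
$$

In both cases, (10) is at most $(1-\rho+4\delta)\|f\|_\gamma$, and the explained fraction is at most
$$
\frac{(1-\rho+4\delta)^2}{2(1-\rho)(1-\delta)}
=\frac1{1+\kappa}\cdot\frac{\big(1+2(1+\kappa)\delta\big)^2}{1-\delta}.
$$
Since $2(1+\kappa)\delta\le4e^{-d/32}$, this proves (4) for large $d$. $\square$

The $L^1$ form of Theorem 2 enters in (11). The elementary bound $\|f\|_\mu^2\ge(1-\rho)\|f\|_\gamma^2$ would give only about $1/2$ in place of $1/(1+\kappa)$.

The step activations in (9) are inessential. Replacing each jump in the region $\|x\|^2\le2d$ by a steep ramp gives $O(d)$ ReLU neurons that reproduce $y$ with relative squared error $e^{-\Omega(d)}$.

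**Remark 2 (Ensembles).** When $\kappa=1$, two stages of fitting match a heterogeneous network $f$. First fit the radial function $Py$, and then fit a conventional network to the residual. Indeed, by (8),
$$
\mathbb E\|y-Py-u_M\|_\mu^2\le\|y-f\|_\mu^2+\|f\|_\mu^2/M.
$$

For (9), stagewise fitting needs $\Omega(\kappa)$ rounds to explain a constant fraction. Normalize $\|y\|_\mu=1$. Suppose round $j$ adds a homogeneous network $f_j$ of width at most $2^d$, with exact line search and without refitting earlier terms. After $k$ rounds, the explained fraction is $\Delta=\sum_j\|f_j\|_\mu^2$. With $R=\max\{R_C(2^d),R_Q\}$, we have
$$
\Delta\le2\sum_j\langle y,f_j\rangle_\mu\le2\sqrt{Rk\Delta},\qquad\text{so}\qquad\Delta\le4Rk.
$$

**Remark 3 (Dense quadratic neurons).** The same law holds for neurons $\sigma(x^\top Wx)$, with $\nu$ assumed only centrally symmetric. In Lemma 3, take $Pf(x)=(f(x)+f(-x))/2$. Then $u$ is a conventional network and $\bar f$ is a network of such quadratic neurons, because the even part of $\sigma(w^\top x)$ is a function of $x^\top ww^\top x$. Neither is wider than $f$, so (3) holds with no widening and no error term. The example (9) remains sharp, since its proof covers all even functions.

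## IV. Heterogeneous Autoencoder

Let $\mu$ be the distribution of normal data and $\mu'\ll\mu$ that of anomalies. The *contrast* of a score $s\ge0$ with $\mathbb E_\mu s>0$ is $\mathbb E_{\mu'}s/\mathbb E_\mu s$. Let $\Lambda_C(N)$, $\Lambda_Q$ and $\Lambda_H(N)$ be the suprema of the contrast of $f^2$ over the three classes of networks.

A one-hidden-layer autoencoder is a map $A(x)=\sum_i v_if_i(x)$, where the $f_i$ are neurons and $v_i\in\mathbb R^d$. Each coordinate of $x-A(x)$ is a network with one extra conventional neuron, and summing scores cannot increase the largest contrast. So if $A$ has $N$ conventional neurons, its reconstruction error $\|x-A(x)\|^2$ has contrast at most $\Lambda_H(N+1)$.

**Theorem 3.**

1. *If $\mu$ has skew at most $\kappa$, then for every $\mu'\ll\mu$ and all $N,M\ge1$,*
$$
\Lambda_H(N)\le\frac{1+\kappa}2\Big[\Big(1+\frac\kappa M\Big)\Lambda_C\big((M+1)N\big)+\Lambda_Q\Big].
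$$
2. *For large $d$ and $1\le\kappa\le e^{d/32}$, there are such distributions $\mu,\mu'$ with the following properties. The scores $f^2$ and $\|x-A(x)\|^2$ have contrast within $3e^{-d}$ of $1$ whenever $f$ and $A$ are purely radial, or purely conventional of width at most $2^d$. A heterogeneous network with four neurons, and a heterogeneous autoencoder with $d+4$ neurons, attain contrast at least $(1+\kappa)(1-e^{-d/16})$.*

*Proof.* (i) Use Lemma 3 and abbreviate $\Lambda_C=\Lambda_C((M+1)N)$. Jensen's inequality and (8) give
$$
\|u\|_{\mu'}^2\le\mathbb E\|u_M\|_{\mu'}^2\le\Lambda_C\,\mathbb E\|u_M\|_\mu^2\le(1+\kappa/M)\Lambda_C\|u\|_\mu^2.
$$
Also $\|\bar f\|_{\mu'}^2\le\Lambda_Q\|\bar f\|_\mu^2$. The claim follows from $\|f\|_{\mu'}\le\|u\|_{\mu'}+\|\bar f\|_{\mu'}$, the Cauchy–Schwarz inequality and (7).

(ii) Choose unit vectors with $w_1+w_2+w_3=0$, and replace $a$ in (9) by
$$
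a(x)=\sum_{j=1}^3\operatorname{sgn}(w_j^\top x).
$$
The three signs cannot all agree, so $a=\pm1$ almost everywhere. The function $a$ is odd and depends on two linear forms. On every centered sphere, the mean of $x\,a(x)$ is a multiple of $\sum_jw_j$ and so vanishes. Define $\mu$ and $y$ as in (9), and let
$$
d\mu'=(1-ab\chi)\,d\gamma.
$$

For a radial model, the score $s$ is affine in $x$ on each centered sphere. Hence $\int s\,ab\chi\,d\gamma=0$ and the contrast is exactly $1$.

For a conventional model, $as$ is a sum of at most $(2^d+d)^2\le16^d$ integrable functions of four linear forms each. By Theorem 2, both $\mathbb E_\mu s$ and $\mathbb E_{\mu'}s$ lie within $e^{-d}\,\mathbb E_\gamma s$ of $\mathbb E_\gamma s$. This proves the first assertion.

Finally, $y^2ab=-y^2$, $y^2\le4$ and $\mathbb E_\gamma y^2=2$. With (2), these give
$$
\mathbb E_{\mu'}y^2\ge4(1-e^{-d/8}),\qquad \mathbb E_\mu y^2\le\frac4{1+\kappa}+4e^{-d/8}.
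$$
The ratio is at least $(1+\kappa)\big(1-(2+\kappa)e^{-d/8}\big)$, which gives the stated bound. The autoencoder $A(x)=x+y(x)e_1$ has $d+4$ neurons and reconstruction error $y^2$. $\square$

In this example, the anomalies are essentially the points where $a$ and $b$ disagree. The autoencoder is overcomplete, and we do not claim that training finds it. Near equality of mean scores also does not bound the area under the ROC curve.

## V. Ablation Study

An ablation table records the performance of each subset of neuron types. Adding a type cannot reduce the best achievable performance. We show that essentially nothing else holds in general, even when each type contains the conventional neuron.

Split $d=tn$ features into blocks $x^{(1)},\dots,x^{(t)}\in\mathbb R^n$. A neuron (1) has *type $i$* if $w^b$ is supported on block $i$. Its other parameters are unrestricted. For $S\subseteq[t]$, let $R_S(N)$ be the fraction explained by at most $N$ neurons, each having either a type in $S$ or $w^b=0$.

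**Theorem 4.** *Let $v:2^{[t]}\to[0,1]$ be monotone, with $v(\emptyset)=0$ and $v([t])=1$, and let $\epsilon>0$. There is $\kappa=\kappa(v,\epsilon)$ such that, for all large $n$, some distribution of skew at most $\kappa$ and some bounded target satisfy*
$$
v(S)-\epsilon\le R_S(|S|)\le R_S(2^n)\le v(S)+\epsilon\qquad\text{for every }S\subseteq[t].
$$

For example, one neuron of each type can solve a task on which any $t-1$ types explain at most $\epsilon$, even at exponential width.

*Proof.* *Step 1: shares.* Let $0=v_0<\dots<v_L=1$ be the values of $v$. Put $c_\ell=v_\ell-v_{\ell-1}$ and $\mathcal A_\ell=\{S:v(S)\ge v_\ell\}$ for $1\le\ell\le L$. Take independent fair signs $s_\ell$, and let $Y=\sum_\ell\sqrt{c_\ell}\,s_\ell$.

For each $\ell$ and each $A\in\mathcal A_\ell$, give the members of $A$ integer shares that sum to $s_\ell$. All shares but the last are drawn independently and uniformly from $\{1,\dots,J\}$. Let $Z_i$ be the list of shares held by $i$, which ranges over a finite set $\Omega_i$. For each $S$, there are functions $\phi_{S,i}$ with
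$$
Y_S:=\sum_{\ell:\,S\in\mathcal A_\ell}\sqrt{c_\ell}\,s_\ell=\sum_{i\in S}\phi_{S,i}(Z_i). \tag{12}
$$
We have $Y=Y_{[t]}$ and $\mathbb E(Y-Y_S)^2=1-v(S)$.

If $S\notin\mathcal A_\ell$, then by monotonicity $S$ misses a member of each $A\in\mathcal A_\ell$. Either the last share of $A$ is hidden from $S$, or it is masked by a hidden uniform share. Flipping $s_\ell$ thus changes the law of the visible shares of $A$ by at most $2/J$ in total variation. Consequently
$$
\mathbb E\big|\mathbb E[s_\ell\mid Z_S]\big|\le2^{t+1}/J,
$$
and $\min_\phi\mathbb E(Y-\phi(Z_S))^2\to1-v(S)$ as $J\to\infty$.

Fix a large $J$, and extend $Y$ and each $Y_S$ to $\Omega=\prod_i\Omega_i$ by the right side of (12). Mix the law of $Z$ with a sufficiently small amount of the uniform law on $\Omega$. We obtain a strictly positive law $p$ such that, for every $S$,
$$
\frac{\mathbb E_p(Y-Y_S)^2}{\mathbb E_pY^2}\le1-v(S)+\frac\epsilon2,\qquad
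\min_\phi\frac{\mathbb E_p(Y-\phi(Z_S))^2}{\mathbb E_pY^2}\ge1-v(S)-\frac\epsilon2. \tag{13}
$$

*Step 2: planting the shares.* Divide the circle into $|\Omega_i|$ equal arcs labeled by $\Omega_i$. Let $Z_i(x)$ be the label of the arc containing $\lambda\|x^{(i)}\|^2$. Put $w=|\Omega|\,p$ and $X(x)=\prod_i\chi(\|x^{(i)}\|^2)$, and define
$$
d\mu=\big(w(Z)X+1-X\big)d\gamma,\qquad y=Y(Z).
$$
The density lies between $\min w>0$ and $\max w$, so the skew is bounded independently of $n$. Normalizing $\mu$ changes neither the skew nor any $R_S$, and we omit that factor. Below, implicit constants depend only on $v$ and $\epsilon$.

*Step 3: hiding the shares.* Let $g$ be a network counted in $R_S(2^n)$, and let $j\notin S$. With the other blocks fixed, each neuron of $g$ depends on $x^{(j)}$ through two linear forms. Hence for $k\in\{0,1,2\}$, Theorem 2 applies to $g^k$ in block $j$, for almost every value of the other blocks.

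For $\Psi:\Omega\to\mathbb R$, let $\Psi^S$ be its uniform average over the coordinates outside $S$. Applying Theorem 2 to these blocks one at a time gives
$$
\left|\int\big(\Psi(Z)-\Psi^S(Z_S)\big)g^kX\,d\gamma\right|\le te^{-n}\|\Psi\|_\infty\int|g|^kd\gamma. \tag{14}
$$
The case $k=0$, $S=\emptyset$, together with (2), shows that $\int\Psi(Z)X\,d\gamma$ tends to the uniform mean of $\Psi$. In particular, $\int\Psi(Z)\,d\mu\to\mathbb E_p\Psi$. By (12), $Y_S(Z)$ is a network with one neuron of each type in $S$. So (13) gives $R_S(|S|)\ge v(S)-\epsilon$ for large $n$.

For the upper bound, we may assume $\|g\|_\mu\le2\|y\|_\mu$, since otherwise the zero network is better. Then $\|g\|_\gamma=O(1)$. Expanding the square and applying (14) to each term,
$$
\|y-g\|_\mu^2\ge\int w(Z)\big(Y(Z)-g\big)^2X\,d\gamma
=\int\Big[(wY^2)^S-2(wY)^Sg+w^Sg^2\Big]X\,d\gamma+O(e^{-n}).
$$
The bracket is at least $m(Z_S)$, where $m=\min_{c\in\mathbb R}\big(w(Y-c)^2\big)^S$ pointwise. The uniform mean of $m$ equals $\min_\phi\mathbb E_p(Y-\phi(Z_S))^2$. Therefore, uniformly in $g$,
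$$
\|y-g\|_\mu^2\ge\min_\phi\mathbb E_p\big(Y-\phi(Z_S)\big)^2-o(1).
$$
Dividing by $\|y\|_\mu^2\to\mathbb E_pY^2$ and using (13) completes the proof. $\square$

## VI. Conclusions

We have determined how far the error constants in the separation of [1] can be improved. Under rotation-invariant inputs, conventional and radial neurons in parallel gain essentially no more than the sum of their separate contributions, after a modest widening. Under skew $\kappa$, they can gain $(1+\kappa)/2$ times that sum and no more, both in regression and in mean squared anomaly scores. With more types, any normalized monotone ablation table can be approximated.

Our examples use specially tilted Gaussians, and we have not optimized the absolute constants. Two questions remain open: whether radial and conventional neurons obey the additive law under every log-concave distribution, and whether Theorem 3 has an analogue for the area under the ROC curve.
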